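\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\per}{\operatorname{per}}
\begin{document}

\begin{center}
{\Large\textbf{A Deterministic Subexponential-Time Approximation Scheme for Permanents}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the deterministic approximation of the permanent of an $n\times n$ matrix with non-negative rational entries. Monte Carlo methods reach any fixed relative accuracy in polynomial time. Without randomness, no method substantially faster than exact computation was known to reach even a constant factor on all matrices. We prove that, for any fixed $\varepsilon,\kappa>0$, the permanent can be approximated deterministically within a factor $1+\varepsilon$ in time $2^{\kappa n}$ times a polynomial in the input length. Letting the parameters decrease slowly gives a factor $1+o(1)$ in time $2^{o(n)}$ times such a polynomial. The algorithm solves a linear program for the weights of matchings with prescribed holes. Its analysis combines a maximum principle with a way of joining two distant holes after inspecting only a small fraction of a matching. The constants are very large, and the result is purely theoretical.
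\end{abstract}

\section{Introduction}

For an $n\times n$ non-negative matrix $A$, let
$$
\per(A)=\sum_{\sigma\in S_n}\prod_{i=1}^n A_{i\sigma(i)}.
$$
Exact evaluation is \#P-hard \cite{valiant}. Ryser's formula \cite{ryser} takes about $2^n$ operations, and later improvements, such as \cite{li}, save a subexponential factor. Under the counting exponential time hypothesis, exact evaluation needs time $2^{\Omega(n)}$ even for binary matrices \cite{curt}. Randomized approximation takes polynomial time \cite{jsv}, with successive improvements in \cite{bsvv,cgvy}.

Regard $A$ as a weighted bipartite graph with rows $U$, columns $V$ and vertex set $W=U\cup V$. The weight of a matching is the product of its entries. A set $S\subseteq W$ is \emph{balanced} if it has as many rows as columns. Let $\mathcal N(S)$ be the set of perfect matchings of $W\setminus S$; the vertices of $S$ are their \emph{holes}. Write $Z(S)$ for the total weight of $\mathcal N(S)$, so that $Z:=Z(\emptyset)=\per(A)$. Expanding along a vertex gives
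\begin{equation}\label{eq:lap}
Z(S)=\sum_{z'\notin S}A_{zz'}\,Z(S\cup\{z,z'\}),\qquad z\notin S,
\end{equation}
where $z'$ ranges over the side opposite to $z$. The algorithm of \cite{jsv} rests on the \emph{ideal weights} $w^*(u,v)=Z/Z(u,v)$. Jasra and Wang \cite{jw} proposed to learn these weights and the permanent together, from a population of particles. Their variance analysis assumes deterministic weights within a factor $2$ of $w^*$. We ask how quickly the weights, and the permanent, can be obtained with no sampling at all.

Deterministic polynomial-time algorithms achieve the factors $e^n$ \cite{lsw}, $(1+\varepsilon)^n$ \cite{dj} and $\exp(\mathcal O(n(\log\log n)^2/\log n))$ \cite{klm}. The last two, like the earlier work \cite{gk}, replace the permanent by a monomer--dimer sum, in which holes are allowed. Roughly, a sum with $K$ holes costs $\exp(n/K)$ to evaluate and differs from the permanent by a factor $e^{K}$. Thus the trade-off in \cite[Theorem 1.2]{klm} gives a factor $\exp(\log^{\mathcal O(1)}n)$ in time $2^{o(n)}$, but at a constant factor its running time bound exceeds Ryser's. Arbitrary relative accuracy is known for special classes, such as dense matrices with comparable entries \cite{barvinok,yi}. To our knowledge, no deterministic algorithm was known to approximate all permanents within a factor $2$ in time $2^{o(n)}$.

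In this article we give such an algorithm, for every fixed accuracy $1+\varepsilon$ (Theorem \ref{theo:main}). We treat the numbers $Z(S)$, for $|S|$ up to a small multiple of $n$, as unknowns $y(S)$. We impose \eqref{eq:lap}, together with upper bounds on monomer--dimer sums that have a bounded expected number of holes, and maximize $y(\emptyset)$. The main task is to show that an overestimate at one set propagates to the sets obtained by adding a few distant holes, where the monomer--dimer constraints detect it. The usual alternating path between two holes may have length of order $n$, too long for the linear program to see. We replace it by two short alternating paths and a link of bounded length between them. This works on expanders, and we reduce to expanders by cutting the graph adaptively.

Several ingredients are borrowed. Splitting a permanent along a non-expanding set is due to Jerrum and Vazirani \cite{jv}. The monomer--dimer sum is evaluated by a variant of Barvinok's method \cite{barvinok}, using the Heilmann--Lieb theorem \cite{hl}. The switching inequalities are of the kind used in \cite{hl,jsv}. Linear programs were used for deterministic approximate counting by Moitra \cite{moitra}. Ours is of Sherali--Adams type, and the maximum principle resembles the conditioning arguments of \cite{brs}.

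Section \ref{sec:comp} describes the algorithm and bounds its cost. Section \ref{sec:error} bounds its error, and Section \ref{sec:summary} lists what remains open. The appendix proves the lemmas of Section \ref{sec:comp}.

\section{Computational Algorithms}\label{sec:comp}

Running times omit factors polynomial in the input length. Logarithms are natural.

\subsection{A Rough Algorithm}

Let $\mathcal Q(u,v)$ be the set of perfect matchings of the graph obtained by adding a twin $u^+$ of the row $u$ and a twin $v^+$ of the column $v$. Let $Q(u,v)$ be its total weight.

\begin{lem}\label{lem:switch}
The following hold for every non-negative matrix.
\begin{itemize}
\item[(a)] If $H$ is balanced and $u\in H\cap U$, then $Z(H)Z\le\sum_{v\in H\cap V}Z(u,v)Z(H\setminus\{u,v\})$.
\item[(b)] For rows $u,a$ and a column $v$, we have $Z(a,v)\sum_bA_{ab}Z(u,b)\le2Z(u,v)Z$.
\item[(c)] Let $M\in\mathcal N(u,v)$ and $M^+\in\mathcal Q(u,v)$, and identify the twins. Then $u$ and $v$ lie on one cycle of the multigraph $M\cup M^+$. There is an at most four-to-one map from these pairs to pairs of perfect matchings with the same union. In particular, $Q(u,v)Z(u,v)\le4Z^2$.
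\end{itemize}
\end{lem}

Call a non-negative matrix $x$ of order $n$ \emph{$\Delta$-stochastic} if its row and column sums are at most $1$ and its entries sum to at least $n-\Delta$. If $\per(A)>0$, row and column scaling produces a $\frac12$-stochastic matrix in polynomial time \cite{lsw}. Scaling multiplies each $Z(S)$ by a known factor. We always rescale a function $y(S)$ by the same factor; this preserves \eqref{eq:lap} and the ratio $y/Z$.

Let $\partial X$ be the set of edges with exactly one end in $X\subseteq W$, and let $x(\partial X)$ be the sum of their entries. We call $x$ \emph{$(s,\gamma)$-connected} if $x(\partial X)\ge\gamma n$ whenever $sn\le|X|\le2n-sn$.

\begin{lem}\label{lem:split}
For $\beta,\zeta\in(0,1/10)$ there are $\gamma>0$ and a polynomial-time algorithm with the following property. Given a $\frac12$-stochastic $x$ of large order $n$, it either certifies that $x$ is $(\beta,\gamma)$-connected or \emph{splits} $x$. In the second case it returns $X$ with $\beta n/2\le|X|\le3n/2$, such that the perfect matchings with more than $\zeta n$ edges in $\partial X$ have total weight at most $e^{-n}Z$.
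\end{lem}

If $x$ is split, then
\begin{equation}\label{eq:split}
(1-e^{-n})Z\le\sum_{|P|\le2\zeta n}b(P)\,Z(X\cup P)\,Z((W\setminus X)\cup P)\le Z,
\end{equation}
where $b(P)$ is the weight of the perfect matchings of $P$ that lie in $\partial X$. The numbers $b(P)$ are computed exactly. The other two factors are zero or permanents of order at most $(1-\beta/4)n$. If $x$ is connected, the ideal weights are under control.

\begin{lem}\label{lem:ideal}
Let $x$ be $\Delta$-stochastic and $(s,\gamma)$-connected, with $Z>0$ and $n$ large in terms of $\Delta,s,\gamma$. Put $B=3e^{7/\gamma}$.
\begin{itemize}
\item[(a)] There is a set $E$ with $|E|\le2sn$ such that $Z(u,v)\le BZ$ and $Q(u,v)\le BZ$ for all $u,v\notin E$.
\item[(b)] Let $\theta\ge8s$. If $Z(u,v)\ge\theta Z$ for at least $\theta n^2$ pairs, then $Q(u,v)\ge\theta B^{-2}Z$ for all but $\theta n^2$ pairs.
\end{itemize}
\end{lem}

The monomer--dimer sum with no holes in $E$ is
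$$
\Xi_E(\eta)=\sum_{k\ge0}\sigma_k\eta^{2k},\qquad \sigma_k=\sum_{H\cap E=\emptyset,\ |H|=2k}Z(H).
$$

\begin{lem}\label{lem:md}
Let $x$ be $\frac12$-stochastic, $\beta\in(0,1/10)$, $|E|\le2\beta n$ and $4/\beta\le K\le n$. Put $\vartheta=4e^{-\beta K/2}$. In time $e^{\mathcal O(\beta\log(1/\beta))n}$ one can compute a number $\widehat\Xi_E$ with
$$
\Xi_E(K/n)\le\widehat\Xi_E\le\Xi_E(e^\vartheta K/n).
$$
\end{lem}

Let $E$ be the set of Lemma \ref{lem:ideal}(a). Summing Lemma \ref{lem:switch}(a) over $H$ and $u$ gives $(k+1)\sigma_{k+1}\le Bn^2\sigma_k$. Hence, for $0\le\eta\le\eta'$,
\begin{equation}\label{eq:holes}
\sigma_k\le(Bn^2)^kZ,\qquad
\sum_kk\sigma_k\eta^{2k}\le Bn^2\eta^2\,\Xi_E(\eta),\qquad
\frac{\Xi_E(\eta')}{\Xi_E(\eta)}\le e^{Bn^2(\eta'^2-\eta^2)}.
\end{equation}
The third bound follows by integrating the second.

Fix $\kappa\in(0,1/10)$. Choose $\beta$, $D$, $\delta$ and $\zeta$, in this order, with $\beta,\zeta<1/10$ and
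$$
\beta\log(1/\beta)\le\kappa,\qquad D=\lceil(4/\beta)\log(1/\kappa)\rceil,\qquad\delta=\kappa/D,\qquad\zeta\log(1/\zeta)\le\delta.
$$
Take $\gamma$ from Lemma \ref{lem:split} and put $B=3e^{7/\gamma}$. Let $N$ denote the order of the original input. Inputs of order below a sufficiently large constant are handled by Ryser's formula.

\begin{prop}\label{prop:rough}
There is a constant $C=C(\kappa)$ such that a number in $[\per(A),C\per(A)]$ can be computed deterministically in time $e^{\mathcal O(\kappa)N}$.
\end{prop}

\begin{proof}
Compute zero permanents, and permanents of order $n\le\kappa N$, exactly. Otherwise scale and apply Lemma \ref{lem:split}. If the matrix is split, evaluate the sum in \eqref{eq:split} recursively and divide by $1-e^{-n}$. If not, return the minimum of $\widehat\Xi_E$ over $|E|\le2\beta n$, with $K=4/\beta$. By \eqref{eq:holes} this minimum lies between $Z$ and $\exp(e^2BK^2)Z$. The recursion has depth at most $D$, so the total error factor is bounded. Each call makes $e^{\mathcal O(\delta)N}$ further calls and does $e^{\mathcal O(\kappa)N}$ other work.
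\end{proof}

The constant $C$ grows rapidly as $\kappa\to0$, so taking disjoint copies of $A$ does not remove it within the time bound.

\subsection{New Adaptive Algorithm}\label{sec:new}

Fix $\varepsilon>0$ and choose $\varepsilon_0\le1/8$ with $(1+5\varepsilon_0)^{2^D}\le1+\varepsilon$. Choose $K\ge4/\beta$ so large that
\begin{equation}\label{eq:K}
\exp\big(BK^2(e^{2\vartheta}-1)\big)\le1+\varepsilon_0,\qquad\vartheta=4e^{-\beta K/2}.
\end{equation}
Put $k_0=\lceil BK^2/\varepsilon_0\rceil$, $c_0=(C+1)/\delta$ and $\alpha=\varepsilon_0/c_0$. The length of a description of a set of $s$ vertices is measured by
$$
\varphi(s)=s\log(2en/s)+2\log(2n+1),\qquad0\le s\le2n,
$$
with $\varphi(s)=\varphi(2n)$ for $s>2n$. This function is concave and non-decreasing.

The algorithm is recursive. Given a submatrix $A$ of order $n$, it returns the exact value if $n\le\kappa N$ or $\per(A)=0$. Otherwise let $\mathcal T$ be the family of balanced sets of size at most $3\beta n$.

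\begin{enumerate}
\item For each $T\in\mathcal T$, compute $\overline Z(T)\in[Z(T),CZ(T)]$ by Proposition \ref{prop:rough}.

\item For each $T$ with $Z(T)>0$, delete $T$ and scale the rest to a $\frac12$-stochastic matrix $x_T$, of order $n_T$. Call $T$ \emph{terminal} if $|T|\ge\beta n/2$ or Lemma \ref{lem:split} splits $x_T$. Otherwise call it \emph{interior}.

\item For interior $T$, let $m_{uv}=A_{uv}Z(T\cup\{u,v\})/Z(T)$ be the edge probabilities of a random matching from $\mathcal N(T)$. Compute
$$
\widetilde m_{uv}=CA_{uv}\overline Z(T\cup\{u,v\})/\overline Z(T)\in[m_{uv},C^2m_{uv}].
$$
Search exhaustively for a set $X\subseteq W\setminus T$ with $|X|\le\beta n$ and $\varphi(\widetilde m(\partial X))<\alpha|X|$. If there is one, call the first such set $X_T$.

\item Allow the moves $T\to T\cup S$ and, when $X_T$ exists, $T\to T\cup X_T\cup S$, within $\mathcal T$. Either move costs $\varphi(|S|)$. Compute the least cost $\chi(T)$ of reaching $T$ from $\emptyset$.

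\item For each terminal $T$ with $\chi(T)\le\delta n$, compute an upper bound $\widehat Z(T)$ on $Z(T)$. If $|T|\ge\beta n/2$, use one recursive call. Otherwise evaluate the sum in \eqref{eq:split} by recursive calls and divide by $1-e^{-n_T}$.

\item Return the maximum of $y(\emptyset)$ over all $y:\mathcal T\to[0,\infty)$ such that:
\begin{itemize}
\item[(i)] $y$ satisfies \eqref{eq:lap} whenever $|S|\le3\beta n-2$;
\item[(ii)] $y(T)\le\overline Z(T)$ for all $T$, and $y(T)\le\widehat Z(T)$ whenever the latter was computed;
\item[(iii)] for each interior $T$ and each $E\subseteq W\setminus T$ with $|E|\le2\beta n_T$, in the scaling of $x_T$,
$$
\sum_{H\cap(T\cup E)=\emptyset,\ |H|\le2k_0}(K/n_T)^{|H|}\,y(T\cup H)\le\widehat\Xi_E.
$$
Here $H$ is balanced and $\widehat\Xi_E$ is computed for $x_T$ by Lemma \ref{lem:md}.
\end{itemize}
\end{enumerate}

The function $y=Z$ is feasible, so the output is never smaller than the permanent.

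\subsection{Computational Cost}

\begin{prop}\label{prop:cost}
The algorithm runs in time $e^{\mathcal O(\kappa)N}$, with an absolute constant in the exponent.
\end{prop}

\begin{proof}
The sum of $e^{-\mathrm{cost}}$ over the moves from any one set is at most $2/(2n+1)\le1/2$. Hence $\sum_Te^{-\chi(T)}\le2$, and at most $2e^{\delta n}$ sets are treated in Step 5. Each call therefore makes $e^{\mathcal O(\delta)N}$ recursive calls, on matrices of order at most $(1-\beta/4)n$. The depth is at most $D$, so there are $e^{\mathcal O(\kappa)N}$ calls in all. In each of them, the remaining enumerations and the linear program have size $e^{\mathcal O(\kappa)N}$. Outputs are rounded upwards to relative precision $2^{-N}$, which keeps their bit lengths polynomial.
\end{proof}

\section{Error Analysis}\label{sec:error}

\subsection{Notation and Assumptions}

Fix a matrix $x$. For a matching or a path $P$, write $x(P)$ for the product of its entries. Inside an argument of a set function, $P$ stands for its vertex set. A function on balanced sets is \emph{harmonic} if it satisfies \eqref{eq:lap} on its domain.

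An \emph{exploration} from $S$ is a decision tree. At each node it chooses a vertex outside the current set and asks for its partner. There is one child for each possible answer, obtained by adding both vertices to the current set. A leaf is thus a matching $P$ disjoint from $S$, and its \emph{$f$-mass} is $x(P)f(S\cup P)$. For a randomized exploration we average over the randomness. We use three facts.
\begin{itemize}
\item[(E1)] If $f$ is harmonic, the leaves have total $f$-mass $f(S)$.
\item[(E2)] If $f$ is harmonic and non-negative, the leaves that contain a given matching $P_0$ have $f$-mass at most $x(P_0)f(S\cup P_0)$.
\item[(E3)] The $Z$-mass of a set of leaves is the weight of the matchings in $\mathcal N(S)$ that lead to them.
\end{itemize}
For (E2), run the same tree from $S\cup P_0$, answer the questions about vertices of $P_0$ according to $P_0$, and apply (E1).

We consider pairs $(x,y)$ that satisfy the following assumptions.
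\begin{itemize}
\item[(\textbf{A1})] The matrix $x$ is $\Delta$-stochastic of order $n$, and $Z>0$. For every $g\in(0,g_0)$ with $n\ge n_0(g)$, there is a doubly stochastic matrix $p$ with second singular value at most $1-g$ and
$$
\sum_{u,v}(p_{uv}-L(g)x_{uv})_+\le g^{20}n.
$$
\item[(\textbf{A2})] The function $y$ is harmonic on sets of size at most $\beta n$, and
$$
0\le y(S)\le(1+\omega(|S|))Z(S),\qquad\omega(s)=c\,\frac{s+1}{n}\log\frac{8n}{s+1}.
$$
\end{itemize}
The \emph{data} are the constants $\Delta,g_0,\beta,c$ and the functions $n_0$ and $L\ge1$. All estimates are uniform over pairs with the same data.

Under (A1), a set with $sn\le|X|\le2n-sn$ has $p(\partial X)\ge gsn/2$. Therefore $x(\partial X)\ge(gs/2-g^{20})n/L(g)$. So for each $s>0$ and large $n$, the matrix $x$ is $(s,\gamma_s)$-connected for some constant $\gamma_s>0$, and Lemma \ref{lem:ideal} applies.

\subsection{Technical Results}

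Assumption (A2) says that $y$ barely exceeds $Z$ on small sets. The central step is that, if $y$ is close to $Z$ at the empty set, then it is close to $Z$ at a typical pair of holes.

\begin{lem}\label{lem:close}
Assume (A1) and (A2). For all $\theta,B'>0$ there is a constant $\Lambda$ such that, for large $n$,
$$
\sum_{(u,v):\,Z(u,v)\le B'Z}\big(Z(u,v)-y(u,v)\big)_+\le\theta n^2Z+\Lambda n^2\big(Z-y(\emptyset)\big)_+.
$$
\end{lem}

\begin{proof}
Let $g$ be small and $n$ large in terms of $g$. Constants in $\mathcal O(\cdot)$ depend only on $c$, while $\Lambda_0,\Lambda_1,\Lambda_2$ may depend on $g$ and the data. Set
$$
\ell=\lfloor g^{10}n\rfloor,\qquad t=\lceil g^{-12}\rceil,\qquad J=\lceil g^{-2}\rceil,\qquad\omega_0=\omega(10\ell)=\mathcal O(g^9),
$$
and
$$
d(S)=(1+\omega(|S|))Z(S)-y(S),\qquad d_0(S)=(1+\omega_0)Z(S)-y(S).
$$
Then $d\ge0$. The function $d_0$ is harmonic, and $0\le d_0(S)\le2Z(S)$ for $|S|\le10\ell$. We shall prove
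\begin{equation}\label{eq:goal}
\sum_{u,v}Q(u,v)d_0(u,v)\le\mathcal O(g)n^2Z^2+\Lambda_2n^2Z\,(Z-y(\emptyset))_+.
\end{equation}

This implies the lemma. Let $\theta'=\theta/(2+2B')$. If fewer than $\theta'n^2$ pairs have $Z(u,v)\ge\theta'Z$, the claim is immediate. Otherwise Lemma \ref{lem:ideal}(b) gives $\rho>0$, independent of $g$, with $Q(u,v)\ge\rho Z$ for all but $\theta'n^2$ pairs. The exceptional pairs contribute at most $\theta n^2Z/2$. For the others, use $(Z(u,v)-y(u,v))_+\le d_0(u,v)$ and \eqref{eq:goal}, with $g$ small compared with $\theta\rho$.

Take $p$ from (A1). By Lemma \ref{lem:ideal}(a) there is a set $E$ with $|E|\le2g^{20}n$, outside which $Q\le\Lambda_0Z$. Let $p'$ be the entrywise minimum of $p$ and $L(g)x$, with the rows and columns in $E$ set to zero. The entries of $p-p'$ sum to at most $3g^{20}n$.

\medskip\noindent\textbf{Step 1: growing two arms.}
Fix $u,v$ with $Q(u,v)>0$, and draw $M^+\in\mathcal Q(u,v)$ with probability proportional to its weight. We explore from $\{u,v\}$ by growing two paths. The \emph{row arm} starts at $u$ along the edge of $M^+$ at $u^+$. The \emph{column arm} starts at $v$ along the edge at $v^+$. A \emph{stride} follows an edge of $M^+$ and then asks for the partner of the vertex reached. It fails if that vertex, with twins identified, is already in the current set.

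Grow each arm for $\ell$ strides, stopping at any failure. For a true matching $M\in\mathcal N(u,v)$, failure means that $u$ and $v$ are within distance $4\ell$ on their cycle in $M\cup M^+$. By Lemma \ref{lem:switch}(c), the pairs $(M,M^+)$ for which this happens have total weight at most $16n\ell Z^2$, summed over all $u,v$.

\medskip\noindent\textbf{Step 2: linking the arms.}
Suppose that the strides end at rows $u_1,\dots,u_\ell$ and columns $v_1,\dots,v_\ell$. A \emph{trial} starts at a uniformly chosen $u_i$ and makes at most $t$ steps. From a row $a$ it picks a column $b$ with probability $p'_{ab}$, and fails with the remaining probability. It succeeds if $b$ is one of the $v_j$, and fails if $b$ is any other vertex of the arms. Otherwise it moves to the partner of $b$, asking for it if necessary.

We claim that for every true $M$ a trial succeeds with probability at least $g/4$. Add the pair $(u,v)$ to $M$ and regard the $n$ pairs as states. Let $P$ be the chain that moves from the pair with row $a$ to the pair with column $b$ with probability $p_{ab}$. It is doubly stochastic and has the same singular values as $p$. Let $\mathcal A$ and $\mathcal B$ be the sets of states containing the $u_i$ and the $v_j$, respectively.

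Start one unit of mass at each state of $\mathcal A$ and run $P$ until it returns to $\mathcal A\cup\mathcal B$. If $f$ is the probability of hitting $\mathcal A$ before $\mathcal B$, and $\bar f$ is its mean, then the mass that reaches $\mathcal B$ is
$$
\langle f,(I-P)f\rangle\ge g\|f-\bar f\|_2^2\ge g\ell/2.
$$
Since $P$ is doubly stochastic, the total mass that ever leaves any one state is at most $1$. Consequently, replacing $p$ by $p'$ loses mass at most $3g^{20}n$. Forbidding the state $(u,v)$ loses at most $1$, and allowing only $t$ steps loses at most $n/t$. These losses total less than $g\ell/4$, which proves the claim.

We run $J$ independent trials. For every true $M$, they all fail with probability at most $e^{-1/(4g)}=\mathcal O(g)$.

\medskip\noindent\textbf{Step 3: a symmetric expression.}
A \emph{link} with $k$ steps from a row $a$ to a column $b$ is a sequence
$$
\Gamma=(a=a_0,b_1,a_1,\dots,a_{k-1},b_k=b)
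$$
whose inner pairs $(a_i,b_i)$, $0<i<k$, form a matching that avoids $a$ and $b$. An inner pair may be repeated. Let $p'(\Gamma)=\prod_ip'_{a_{i-1}b_i}$, and let $x(\Gamma)$ be the weight of the matching of inner pairs. For $i,j\ge1$ define
$$
F_k(i,j;f)=\sum_{\Pi,\Gamma}x(\Pi)\,Z(\Pi^\circ)\,p'(\Gamma)\,x(\Gamma)\,f(\Pi\cup\Gamma).
$$
Here $\Pi$ consists of two disjoint paths, one with $2i$ edges from a row $u$ to a row $a$, and one with $2j$ edges from a column $v$ to a column $b$. All four endpoints are summed over, and $\Pi^\circ$ is the set of interior vertices. The link $\Gamma$ has $k$ steps, goes from $a$ to $b$, and its inner pairs avoid $\Pi$. Also put
$$
F_k(0,0;f)=\sum_\Gamma Q(a,b)\,p'(\Gamma)\,x(\Gamma)\,f(\Gamma).
$$

Consider the matchings $M^+\in\mathcal Q(u,v)$ that contain the odd-numbered edges of both paths, with the first edges at the twins. Their total weight is $Z(\Pi^\circ)$ times the weight of those edges. So $x(\Pi)Z(\Pi^\circ)$ is exactly the weight attached to growing the arms $\Pi$ from $(u,v)$. This expression is unchanged when both paths are reversed, so it is also the weight attached to growing them from $(a,b)$.

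Apply (E1) with $f=d_0$ to the exploration of Steps 1 and 2, multiply by $Q(u,v)$, and sum over $u,v$. On the unsuccessful leaves use $d_0\le2Z$, (E3) and Lemma \ref{lem:switch}(c). On the others take a union bound over the successful trial. Then apply (E2), keeping only its link and the parts of the arms that lead to the link. This gives
\begin{equation}\label{eq:closing}
\sum_{u,v}Q(u,v)d_0(u,v)\le\mathcal O(g)n^2Z^2+\frac J\ell\sum_{k=1}^t\sum_{i,j=1}^\ell\big[F_k(i,j;d)+\omega_0\mu_k(i,j)\big],
\end{equation}
where $\mu_k(i,j)=F_k(i,j;Z)$.

\medskip\noindent\textbf{Step 4: bounds on $\mu_k$.}
First read the arms from $(u,v)$. For fixed $(M,M^+)$, the links are trajectories of $P$. They start among the first $i$ rows reached by one arm and end among the first $j$ columns reached by the other. The singular value bound and Lemma \ref{lem:switch}(c) give
\begin{equation}\label{eq:sum}
\sum_{1\le i'\le i,\ 1\le j'\le j}\mu_k(i',j')\le4n^2Z^2\Big(\frac{ij}n+(1-g)^k\sqrt{ij}\Big).
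\end{equation}

Now read them from $(a,b)$. Then $\mu_k(i,j)$ is a sum over $M\in\mathcal N(a,b)$, $M^+\in\mathcal Q(a,b)$ and links whose inner pairs lie in $M$. A term is present when the two arms survive $i$ and $j$ strides without meeting each other or the link. Hence $\mu_k$ is non-increasing in $i$ and $j$, and is at most $\mu_k(0,0)$. For two given perfect matchings and a given $a$, the links with inner pairs in their union have total $p'$-weight at most $2^k$. Lemma \ref{lem:switch}(c) therefore gives $\mu_k(0,0)\le4\cdot2^knZ^2$. Together with \eqref{eq:sum},
\begin{equation}\label{eq:mu}
\mu_k(i,j)\le4nZ^2\min\Big\{2^k,\ 1+\frac{(1-g)^kn}{\sqrt{ij}}\Big\}.
\end{equation}
By \eqref{eq:sum}, the terms of \eqref{eq:closing} that contain $\omega_0$ total at most
$$
4J\omega_0n^2Z^2(t\ell/n+1/g)=\mathcal O(g^5)n^2Z^2.
$$

\medskip\noindent\textbf{Step 5: removing the arms.}
Fix $\Gamma,i,j$. Explore from the vertex set of $\Gamma$, growing arms from $(a,b)$ with a random $M^+\in\mathcal Q(a,b)$. In round $s$ the row arm makes a stride if $s\le i$, and the column arm makes one if $s\le j$. Stop at the first failure.

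Since $d\ge0$, the $d$-mass of the successful leaves is at most that of all leaves. The function $Z-y$ is harmonic, so the latter is $d(\Gamma)$ plus the increments of $\omega$ weighted by $Z$-mass. After $s$ rounds the current set has at least $s$ vertices, so the next round increases $\omega$ by at most $(4c/n)\log(8n/(s+1))$. Summing over $\Gamma$ with weights $Q(a,b)p'(\Gamma)x(\Gamma)$ gives
\begin{equation}\label{eq:opening}
F_k(i,j;d)\le F_k(0,0;d)+\frac{4c}n\sum_{s=0}^{\ell-1}\log\frac{8n}{s+1}\ \mu_k(s\wedge i,s\wedge j).
\end{equation}

For $1\le s\le\ell$, the average of $(s\wedge i)^{-1/2}$ over $1\le i\le\ell$ is at most $3/\sqrt s$. By \eqref{eq:mu}, the average over $i,j$ of the last term in \eqref{eq:opening} is at most
$$
\mathcal O(Z^2)\sum_{s=0}^{\ell-1}\log\frac{8n}{s+1}\Big(1+\min\Big\{2^k,\frac{9(1-g)^kn}s\Big\}\Big)
=\mathcal O(nZ^2)\Big(g^{10}\log\frac1g+k^2(1-g)^k\Big).
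$$
Here we used the first entry of the minimum for $s\le4^{-k}n$ and the second entry otherwise. The sum over $k\le t$ is $\mathcal O(g^{-3})nZ^2$. Its contribution to \eqref{eq:closing} is $J\ell$ times this, which is $\mathcal O(g^5)n^2Z^2$.

\medskip\noindent\textbf{Step 6: removing the link.}
Put $d_1(S)=(1+\omega(4t))Z(S)-y(S)$. This function is harmonic, and $d_1\ge d\ge0$ on sets of size at most $4t$. A link with $p'(\Gamma)>0$ has its ends outside $E$, so $Q(a,b)\le\Lambda_0Z$.

Erasing the loops of $\Gamma$ leaves a self-avoiding link $\Gamma_0$, which uses a subset $I$ of the $k$ steps. Fix $\Gamma_0$, $k$ and $I$. Explore from $\Gamma_0$ by taking the steps in $I$ as $\Gamma_0$ prescribes and drawing the other steps from $p'$. By (E1), the links with these data satisfy
$$
\sum_\Gamma p'(\Gamma)x(\Gamma)d_1(\Gamma)\le p'(\Gamma_0)x(\Gamma_0)d_1(\Gamma_0).
$$
There are at most $2^{t+1}$ choices of $(k,I)$. Also, $p'(\Gamma_0)x(\Gamma_0)$ is at most $L(g)^t$ times the product of $x$ over all edges of the path $\Gamma_0$.

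Finally, fix the first vertex $a$ and the length of $\Gamma_0$, and explore from $\emptyset$. Ask for the partner $b_1$ of $a$, draw a row $a_1$ with probability $x_{a_1b_1}$, ask for its partner, and continue. Stop if no row is drawn or a vertex is repeated. Every such path is a leaf, and its mass is the product of $x$ over its edges times $d_1(\Gamma_0)$. These masses sum to at most $d_1(\emptyset)$. Therefore
$$
\sum_{k\le t}F_k(0,0;d)\le\Lambda_1nZ\,d_1(\emptyset)\le\Lambda_1nZ\big[(Z-y(\emptyset))_++\omega(4t)Z\big].
$$
This enters \eqref{eq:closing} with the factor $J\ell\le Jn$. For fixed $g$ we have $\omega(4t)\to0$ as $n\to\infty$, and \eqref{eq:goal} follows.
\end{proof}

We next show that (A1) holds wherever Step 3 of the algorithm finds no cut.

\begin{lem}\label{lem:expand}
Let $T$ be interior, and suppose that $X_T$ does not exist. Let $H\subseteq W\setminus T$ satisfy $|H|\le2k_0$ and $Z(T\cup H)>0$. Then $x_T$ with $H$ deleted satisfies (A1), with data depending only on $\kappa$ and $\varepsilon$.
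\end{lem}

\begin{proof}
Write $x=x_T$, and let $m$ be the edge probabilities in Step 3. Let $q$ be $(x+m)/2$ with $H$ deleted, and let $n'\ge n/2$ be its order. Both $q$ and the restriction of $x$ are $(k_0+1)$-stochastic.

Apply Lemma \ref{lem:prune} to $q$ with parameters $8g$ and $n'/4$. It gives $X$ with $|X|\le3n'/2$ and
$$
x(\partial X),\ m(\partial X)\le12\sqrt g\,|X|+2k_0.
$$
For small $g$ and large $n$, the $(\beta,\gamma)$-connectedness of $x$ forces $|X|<\beta n$. As $X_T$ does not exist,
$$
\alpha|X|\le\varphi\big(C^2(12\sqrt g\,|X|+2k_0)\big).
$$
If $|X|\ge g^{21}n$, the right side is $\mathcal O(\sqrt g\log(1/g))|X|$, which is impossible for small $g$. So $|X|<g^{21}n$, and the Laplacian of $q$ outside $X$ has second eigenvalue at least $8g$.

Let $q^\circ$ be $q$ with the rows and columns in $X$ set to zero. Let $e_z$ be one minus its line sum at $z$. The sum of $e_z$ over either side is a number $R\le|X|+k_0+1$. The matrix
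$$
p_{uv}=\frac{q^\circ_{uv}+(e_u+e_v)/n'}{1+R/n'}
$$
is doubly stochastic. Let $f$ be a function on the vertices, shifted to have mean zero outside $X$. Put
$$
I_1=\sum_{z\notin X}f_z^2,\qquad I_2=\frac1{n'}\sum(f_z-f_{z'})^2,
$$
where the second sum is over $z\in X$ and $z'\notin X$ on opposite sides. Then $\sum p_{uv}(f_u-f_v)^2\ge(8gI_1+I_2)/2$. Averaging $f_z^2\le2(f_z-f_{z'})^2+2f_{z'}^2$ over $z'$ gives $\sum_zf_z^2\le2I_1+4I_2$. For $g\le1/8$, the Laplacian of $p$ therefore has second eigenvalue at least $g$. Equivalently, the second singular value of $p$ is at most $1-g$.

It remains to compare $p$ with $x$. Subadditivity of entropy over the rows, together with \eqref{eq:vdw}, gives
$$
\sum m_{uv}\log(m_{uv}/x_{uv})\le-\log\per(x)\le2n.
$$
The negative terms on the left total at least $-n$. Hence the entries with $m_{uv}>Lx_{uv}$ have $m$-mass at most $3n/\log L$, for $L>1$. It follows that
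$$
\sum(p_{uv}-Lx_{uv})_+\le2R+3n/\log L\le g^{20}n',
$$
when $g$ is small and $L$ and $n$ are large in terms of $g$.
\end{proof}

\subsection{Main Result and Interpretation}

\begin{theorem}\label{theo:main}
For all fixed $\varepsilon,\kappa>0$ there is a deterministic algorithm which, given an $n\times n$ matrix $A$ with non-negative rational entries, returns $\widehat Z$ with
$$
\per(A)\le\widehat Z\le(1+\varepsilon)\per(A).
$$
It runs in time $\mathcal O_{\varepsilon,\kappa}(2^{\kappa n})$ times a fixed polynomial in the input length.
\end{theorem}

\begin{proof}
Proposition \ref{prop:cost} gives the running time, after dividing $\kappa$ by an absolute constant. Consider one call of the algorithm, and suppose that its recursive calls are accurate within a factor $\Theta\ge1$. We show that this call is accurate within $(1+5\varepsilon_0)\Theta^2$. The depth is at most $D$, so the theorem then follows from the choice of $\varepsilon_0$.

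Let $y$ be feasible. It vanishes wherever $Z$ does. Elsewhere put $h=y/Z$, so that $0\le h\le C$. Choose $T$ to maximize
$$
\Phi(T)=h(T)-c_0\chi(T)/n+\varepsilon_0|T|/n.
$$
From $\Phi(T)\ge\Phi(\emptyset)=h(\emptyset)\ge0$ we obtain
\begin{equation}\label{eq:max}
\chi(T)\le\delta n,\qquad h(\emptyset)\le h(T)+\varepsilon_0/2.
\end{equation}
If $T$ is terminal, constraint (ii) gives $h(T)\le(1+\varepsilon_0)\Theta^2$, and we are done. We are also done if $h(T)\le1$. Assume from now on that $T$ is interior and $h(T)>1$.

The set $X_T$ cannot exist. If it did, draw a matching from $\mathcal N(T)$ with probability proportional to its weight. Let $S$ be the set of vertices outside $X_T$ that are matched into $X_T$. Asking for the partners of all vertices of $X_T$ and applying (E1) shows that $\mathbb E\,h(T\cup X_T\cup S)=h(T)$. Also $\mathbb E|S|\le\widetilde m(\partial X_T)$. By concavity of $\varphi$,
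$$
\mathbb E\,\Phi(T\cup X_T\cup S)\ge\Phi(T)-\frac{c_0}n\varphi(\widetilde m(\partial X_T))+\frac{\varepsilon_0}n|X_T|>\Phi(T),
$$
a contradiction.

We now work with the matrix $x_T$. Let $Z(\cdot)$ refer to this matrix, and put $y'(S)=y(T\cup S)/h(T)$ in its scaling. Then $y'(\emptyset)=Z$. The maximality of $\Phi(T)$ and the move $T\to T\cup S$ give
$$
y'(S)\le\big(1+c_0\varphi(|S|)/n\big)Z(S).
$$
So for $|H|\le2k_0$ with $Z(H)>0$, the function $y'(H\cup\cdot)$ satisfies (A2) on $x_T$ with $H$ deleted, for a constant $c$ depending only on $c_0$ and $k_0$. Lemma \ref{lem:expand} supplies (A1).

Take $E$ from Lemma \ref{lem:ideal}(a) with $s=\beta$, and define
$$
\tau_k=\sum_{H\cap E=\emptyset,\ |H|=2k}\big(Z(H)-y'(H)\big)_+.
$$
We claim that $\tau_k=o(n^{2k}Z)$ for $k\le k_0$, uniformly over inputs. Clearly $\tau_0=0$. Let $k<k_0$, and let $H'$ avoid $E$, with $|H'|=2k+2$ and $Z(H')>0$. By Lemma \ref{lem:switch}(a), we can write $H'=H\cup\{u,v\}$ with $Z(H')\le k_0BZ(H)$. Apply Lemma \ref{lem:close} with $B'=k_0B$ at every such $H$. For each $\theta>0$ and large $n$ this gives
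$$
\tau_{k+1}\le\theta n^2\sigma_k+\Lambda n^2\tau_k\le\big(\theta B^k+o(1)\big)n^{2k+2}Z.
$$
Since $\theta$ is arbitrary, the claim follows by induction.

Put $\eta=K/n_T$. By the second bound in \eqref{eq:holes}, the terms with $k>k_0$ make up at most a fraction $\varepsilon_0$ of $\Xi_E(\eta)$. Since $\Xi_E(\eta)\ge Z$, for large $n$ the left side of constraint (iii) is at least
$$
h(T)\sum_{k\le k_0}(\sigma_k-\tau_k)\eta^{2k}\ge h(T)(1-2\varepsilon_0)\,\Xi_E(\eta).
$$
Its right side is at most $(1+\varepsilon_0)\Xi_E(\eta)$, by Lemma \ref{lem:md}, \eqref{eq:holes} and \eqref{eq:K}. Thus $h(T)\le1+4\varepsilon_0$. Now \eqref{eq:max} gives the required bound, with room for the rounding of the output.
\end{proof}

All constants, including the order below which Ryser's formula is used, are computable from $\varepsilon$ and $\kappa$. Letting both decrease slowly with $n$ gives a single algorithm with error factor $1+o(1)$ and running time $2^{o(n)}$. Applied to minors, it also gives all finite ideal weights $w^*(u,v)$ within a factor $1+o(1)$. Under the counting exponential time hypothesis, exact computation cannot match this running time \cite{curt}.

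\section{Summary}\label{sec:summary}

We have shown that every non-negative permanent can be approximated to any fixed relative accuracy in deterministic subexponential time. The result is qualitative. Lemma \ref{lem:close} is applied $k_0$ times in succession, and each application loses at least an exponential in the constants. The saving in the exponent therefore grows extremely slowly, and the algorithm is not practical. We do not obtain inverse-polynomial accuracy in time $2^{o(n)}$. Adding all the holes in one step might give a reasonable explicit rate. A running time $\exp(n^{1-c})$, and a deterministic polynomial-time scheme, remain open.

\appendix

\section{Technical Results for Section \ref{sec:comp}}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
Each part recolours the union of two edge sets, which preserves the product of their weights.

(a) Overlay a member of $\mathcal N(H)$ with a perfect matching. The alternating path from $u$ ends at a column $v\in H$. Exchanging the edges along it gives an injection into the union over $v$ of $\mathcal N(H\setminus\{u,v\})\times\mathcal N(u,v)$.

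(b) If $a=u$, use \eqref{eq:lap}. Otherwise colour red a member of $\mathcal N(u,b)$ together with the edge $ab$, and colour blue a member of $\mathcal N(a,v)$. The union consists of a path from $u$ to $v$ and of even cycles. The colours alternate everywhere except at $a$, so $a$ lies on the path. Exchanging colours between $u$ and $a$ gives a perfect matching and a member of $\mathcal N(u,v)$. The original pair is recovered once $b$ is known, and there are two choices for $b$.

(c) The union is $2$-regular, and the two matchings alternate everywhere except at $u$ and $v$. An even cycle cannot contain exactly one such vertex, so they lie on the same cycle. Recolour that cycle alternately, by any fixed rule. The original pair is recovered once we know which edges belonged to $u^+$ and $v^+$. There are at most four choices.
\end{proof}

\begin{lem}\label{lem:prune}
Let $q$ be a non-negative matrix of order $n$ with line sums at most $1$. Let $g>0$ and $1\le s\le n/2$. In polynomial time one can find $X$ with $|X|\le3n/2$ and $q(\partial X)\le2\sqrt g\,|X|$, such that either $|X|\ge s$ or the Laplacian of $q$ on $W\setminus X$ has second eigenvalue at least $g$.
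\end{lem}

\begin{proof}
This is recursive spectral partitioning \cite{kvv}. Start with $X=\emptyset$. Suppose that $|X|<s$ and the eigenvalue is below $g$. Cheeger's inequality gives a non-empty set $Y$, containing at most half of the remaining vertices, whose boundary among them has weight at most $\sqrt{2g}\,|Y|$. Add $Y$ to $X$ and repeat. The boundary weights add, and at the end $|X|\le s+(2n-s)/2$. The constant $2$ in place of $\sqrt2$ allows for rounding in the eigenvector computation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
For sets $I$ of rows and $I'$ of columns, the entries of $x$ in $I\times I'$ sum to at least $|I|+|I'|-n-\frac12$. By the max-flow min-cut theorem, $2x$ dominates a doubly stochastic matrix. Such a matrix has permanent at least $n!/n^n$ \cite{egor}, so
\begin{equation}\label{eq:vdw}
\per(x)\ge e^{-2n}.
\end{equation}
Choose $g$ with $(3e\sqrt g/\zeta)^\zeta\le e^{-3}$, and apply Lemma \ref{lem:prune} with $s=\beta n/2$.

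Suppose that $|X|<s$. Every cut with at least $\beta n$ vertices on each side keeps at least $\beta n/2$ on each side outside $X$. By the eigenvalue bound its weight is at least $g\beta n/4$. So we may take $\gamma=g\beta/4$.

Suppose instead that $|X|\ge s$, and put $j=\lceil\zeta n\rceil$. All minors of $x$ have permanent at most $1$. The perfect matchings with at least $j$ edges in $\partial X$ therefore have weight at most
$$
x(\partial X)^j/j!\le(3e\sqrt g/\zeta)^j\le e^{-3n}\le e^{-n}Z.
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ideal}]
Write $r(u,v)=Z(u,v)/Z$. Given numbers $c_u\ge0$, define $\psi$ on columns $b$ and rows $a$ by
$$
\psi(b)=\sum_uc_ur(u,b),\qquad\psi(a)=\sum_bx_{ab}\psi(b).
$$
Lemma \ref{lem:switch}(b) gives
\begin{equation}\label{eq:gauge}
r(a,b)\psi(a)\le2\psi(b).
\end{equation}
Put $\xi=7/\gamma$. We first show that, for every $\lambda>0$,
\begin{equation}\label{eq:spread}
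|\{\psi\ge\lambda\}|\ge sn\quad\Longrightarrow\quad|\{\psi<\lambda e^{-\xi}\}|<sn.
\end{equation}

Let $f$ be $\log(\psi e^\xi/\lambda)$, truncated to the interval $[0,\xi]$. From $(\log z)_+\le z$ and the definition of $\psi(a)$,
$$
\sum_{a,b}x_{ab}(f(b)-f(a))_+\le n.
$$
The matrix $m_{ab}=x_{ab}r(a,b)$ is doubly stochastic. By \eqref{eq:gauge} and $2\log z\le z$, we have $m_{ab}(f(a)-f(b))_+\le x_{ab}$. Hence $\sum_af(a)-\sum_bf(b)\le n$, and so $\sum x_{ab}(f(a)-f(b))\le n+\Delta\xi$. Combining these estimates,
$$
\sum_{a,b}x_{ab}|f(a)-f(b)|\le3n+\Delta\xi.
$$
If \eqref{eq:spread} failed, each level set $\{f>z\}$ with $0<z<\xi$ would have boundary weight at least $\gamma n$. The left side would then be at least $7n$, which is impossible for large $n$.

(a) Take all $c_u=1$, so that $\psi>0$. Let $\lambda$ be the largest number with $|\{\psi\ge\lambda\}|\ge sn$. Let $E$ be the set where $\psi\notin[\lambda e^{-\xi},\lambda]$. Then $|E|\le2sn$ by \eqref{eq:spread}, and $r\le2e^\xi$ outside $E$ by \eqref{eq:gauge}. Expanding along the two twins gives
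\begin{equation}\label{eq:Q}
Q(a,b)/Z=x_{ab}+\sum_{u,v}x_{av}x_{ub}r(u,v).
\end{equation}
The transpose of Lemma \ref{lem:switch}(b), summed over rows, gives $\psi(b)\sum_ux_{ub}r(u,v)\le2\psi(v)$. Hence $Q(a,b)/Z\le1+2\psi(a)/\psi(b)\le B$ outside $E$.

(b) At least $\theta n/2$ rows $u$ have $r(u,v)\ge\theta$ for at least $\theta n/2$ columns. For each of these rows, apply \eqref{eq:spread} with $c$ the indicator of $u$. It shows that $r(u,v)\ge\theta e^{-\xi}$ for all but $sn$ columns. So all but $2sn$ columns satisfy this bound for at least $\theta n/4$ rows. The transpose of \eqref{eq:spread} now gives $r\ge\theta e^{-2\xi}$ for all but $3sn^2$ pairs.

Let $G(a,b)$ be the sum of $x_{av}x_{ub}$ over the pairs $(u,v)$ that satisfy this last bound. Then $G\le1$, and
$$
\sum_{a,b}G(a,b)\ge(n-\Delta)^2-3sn^2\ge(1-4s)n^2.
$$
Thus $G\ge1/2$ for all but $8sn^2$ pairs, and \eqref{eq:Q} gives the claim.
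\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:md}]
Group the matchings according to the set of vertices covered by their edges that meet $E$. This set has at most $4\beta n$ vertices. We thereby write $\Xi_E$ as a non-negative combination of $e^{\mathcal O(\beta\log(1/\beta))n}$ sums $\Xi_\emptyset$ of submatrices, with exactly computable coefficients. It suffices to treat $E=\emptyset$ for a matrix of order at most $n$ with line sums at most $1$.

By the Heilmann--Lieb theorem \cite{hl}, $\Xi_\emptyset(\eta)=\prod_i(\eta^2+s_i)$ with all $s_i\in[0,4]$. The $j$th elementary symmetric function of the $s_i$ is the total weight of the matchings with $j$ edges. Let $\nu=\lceil\beta n\rceil+1$. Dynamic programming over sets of at most $2\nu$ vertices computes these weights for $j\le\nu$. Newton's identities then give $\sum_iq(s_i)$ for any polynomial $q$ of degree at most $\nu$.

Put $\eta=K/n$ and $a=e^\vartheta\eta^2$, and let $T_\nu$ be the Chebyshev polynomial. In the identity
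$$
\log(a+s)=\log(a+1)+\int_a^\infty\Big(\frac1{b+1}-\frac1{b+s}\Big)\,db,
$$
replace $1/(b+s)$ by
$$
\frac{1-T_\nu(1-s/2)/T_\nu(1+b/2)}{b+s}.
$$
This defines a polynomial $q(s)$ of degree less than $\nu$. Substitute $1+b/2=\cosh\phi$ and put $z=(\nu-1)\eta/2\ge\beta K/2\ge2$. For $s\in[0,4]$,
$$
|q(s)-\log(a+s)|\le\frac4{\eta^2+s}\int_{\eta/2}^\infty\phi\,e^{-(\nu-1)\phi}\,d\phi
=\frac{z+1}{z^2}\,\frac{e^{-z}\eta^2}{\eta^2+s}\le\frac\vartheta4\,\frac{\eta^2}{\eta^2+s}.
$$
Both $\log(\eta^2+s)$ and $\log(e^{2\vartheta}\eta^2+s)$ are at distance at least $\vartheta\eta^2/(\eta^2+s)$ from $\log(a+s)$. So $q(s)$ lies between them, with room for rounding. Take $\widehat\Xi_\emptyset=\exp(\sum_iq(s_i))$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{brs} B. Barak, P. Raghavendra and D. Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. \emph{Proc. FOCS}.
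\bibitem{barvinok} A. Barvinok (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\bibitem{bsvv} I. Bez\'akov\'a, D. \v Stefankovi\v c, V. Vazirani and E. Vigoda (2008). Accelerating simulated annealing for the permanent and combinatorial counting problems. \emph{SIAM J. Comput.} 37.
\bibitem{cgvy} X. Chen, H. Guo, E. Vigoda and X. Yang (2026). An $\widetilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717.
\bibitem{curt} R. Curticapean (2018). Block interpolation: a framework for tight exponential-time counting complexity. \emph{Inform. Comput.} 261.
\bibitem{dj} D. Dong and V. Jain (2026). A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049.
\bibitem{egor} G. P. Egorychev (1981). The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42.
\bibitem{gk} D. Gamarnik and D. Katz (2010). A deterministic approximation algorithm for computing the permanent of a 0,1 matrix. \emph{J. Comput. System Sci.} 76.
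\bibitem{hl} O. J. Heilmann and E. H. Lieb (1972). Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25.
\bibitem{jw} A. Jasra and J. Wang (2013). An adaptive sequential Monte Carlo algorithm for computing permanents. arXiv:1305.6736.
\bibitem{jsv} M. Jerrum, A. Sinclair and E. Vigoda (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51.
\bibitem{jv} M. Jerrum and U. Vazirani (1996). A mildly exponential approximation algorithm for the permanent. \emph{Algorithmica} 16.
\bibitem{kvv} R. Kannan, S. Vempala and A. Vetta (2004). On clusterings: good, bad and spectral. \emph{J. ACM} 51.
\bibitem{klm} S. Kudria, J. Luo and M. Majid (2026). Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516.
\bibitem{li} B. Li (2023). Counting perfect matchings and Hamiltonian cycles faster. arXiv:2309.15422.
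\bibitem{lsw} N. Linial, A. Samorodnitsky and A. Wigderson (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica} 20.
\bibitem{moitra} A. Moitra (2019). Approximate counting, the Lov\'asz local lemma, and inference in graphical models. \emph{J. ACM} 66.
\bibitem{ryser} H. J. Ryser (1963). \emph{Combinatorial Mathematics}. Mathematical Association of America.
\bibitem{valiant} L. G. Valiant (1979). The complexity of computing the permanent. \emph{Theoret. Comput. Sci.} 8.
\bibitem{yi} Z. Yi (2026). Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079.
\end{thebibliography}

\end{document}
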